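# Incentive Engineering for Agents with Bounded Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a principal who taxes the agents in a concurrent game so that a pure Nash equilibrium exists and every such equilibrium satisfies a Linear Temporal Logic (LTL) objective. Hyland, Gutierrez and Wooldridge gave a criterion for this problem, A-Nash implementation, that applies to finite strategy spaces. We determine its complexity when all strategies, including deviations, are machines with at most $k$ states. The problem is NExpTime-complete for $k$ in unary. For $k$ in binary it is 2NExpTime-complete, even for one fixed two-agent game and one fixed objective. More generally, every set of integers recognisable in nondeterministic time $2^{O(k)}$ is, up to finitely many exceptions, the set of bounds $k$ at which some two-agent game can be implemented. Conversely, all such sets are recognisable in nondeterministic time $2^{O(k\log k)}$. We also show that the principal may need exponentially more states than the agents, and that it is undecidable whether one taxation scheme works for every $k$. These lower bounds hold in games where a static tax succeeds once the bound on the number of states is removed.

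## 1 Introduction

*Incentive engineering* asks how an external principal can change the costs in a multi-agent system so that rational agents behave as the principal wishes. In the model of Wooldridge et al. [17], each agent cares first about a logical goal and only then about costs. A tax can therefore influence how an agent achieves its goal, but cannot persuade it to give the goal up.

We build on the work of Hyland, Gutierrez and Wooldridge [8], who extended this model to concurrent games with LTL goals and taxes computed by finite-state machines. Their A-Nash implementation problem asks for a tax under which equilibria exist and all of them satisfy the principal's objective. They showed it to be 2ExpTime-hard and conjectured that it has no matching upper bound. They also gave a criterion in terms of deviation graphs [8, Proposition 2 and Theorem 3]. This criterion needs a finite strategy space. They suggest obtaining one by making strategies memoryless or bounding their memory, and regard this as a step towards the general problem.

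We show how far that approach can be taken. Suppose that agents may use at most $k$ states. For a fixed game, guessing a certificate of the kind used in [8] takes nondeterministic time $2^{O(k\log k)}$. We prove that this is optimal up to the logarithm in the exponent. With $k$ in binary, the problem is 2NExpTime-complete even when $k$ is the only input. The memoryless and unary versions are NExpTime-complete. We then prove an exponential lower bound on the size of taxation schemes, and undecidability results for a principal who does not know $k$.

The bounded problem with $k$ in binary thus lies outside 2ExpTime unless 2ExpTime = 2NExpTime. We do not decide the conjecture of [8] for unrestricted strategies. Indeed, our hard games are trivial for such strategies, so the bounded problem need not approximate the general one.

## 2 Preliminaries

We use the model of [8], with the usual syntax and semantics of LTL.

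**Concurrent Games:** A game $\mathcal G$ has agents $1,\dots,n$, a finite set $\mathcal S$ of arena states labelled with propositions, an initial state, and finite action sets $Ac_i$. Write $\vec{Ac}=Ac_1\times\dots\times Ac_n$. Explicit tables give a successor state and a non-negative cost vector $\mathcal C(s,\vec\alpha)$ for each $(s,\vec\alpha)\in\mathcal S\times\vec{Ac}$. An infinite sequence of action profiles determines a *run*. Each agent $i$ has an LTL goal $\gamma_i$. The game is *cost-free* if $\mathcal C=0$.

**Strategies:** A strategy for $i$ is a finite machine $\sigma_i=(Q_i,next_i,do_i,q_i^0)$, with $next_i:Q_i\times\vec{Ac}\to Q_i$ and $do_i:Q_i\to Ac_i$. Let $\Sigma_i^k$ be the set of strategies with at most $k$ states, and let $\Sigma^k=\prod_i\Sigma_i^k$. By a *memoryless* strategy we mean a function $\mathcal S\to Ac_i$.

**Taxation Schemes and Preferences:** A *static* scheme is a function $\mathcal S\times\vec{Ac}\to\mathbb R_+^n$. A *dynamic* scheme $T$ is a machine with a finite state set $Q_T$ that reads action profiles and outputs, in each state, a static scheme for the current round. Schemes are dynamic unless we say otherwise. Let $\mathcal C_i^T(\rho)$ be the limit inferior of the average cost plus tax that $i$ pays along $\rho$. Agent $i$ prefers any run satisfying $\gamma_i$ to any run violating it. Between runs that agree on $\gamma_i$, it prefers the smaller $\mathcal C_i^T$.

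**Bounded Equilibria:** A *$k$-equilibrium* is a profile in $\Sigma^k$ from which no agent $i$ can obtain a strictly preferred run by switching to another strategy in $\Sigma_i^k$. A scheme $T$ *$k$-implements* an LTL objective $\Upsilon$ if, under $T$, a $k$-equilibrium exists and all $k$-equilibria satisfy $\Upsilon$. The *spectrum* is
$$\mathrm{Spec}(\mathcal G,\Upsilon)=\{k\ge1\mid\text{some scheme $k$-implements }\Upsilon\text{ in }\mathcal G\}.$$
For sets of integers, $\mathrm{NTime}(t(k))$ measures time against the value $k$ of the input.

## 3 Tape Games

We construct games in which each agent must spend all its memory on reciting a word. An agent that keeps a state in reserve, or lets its word depend on its opponent's letters, can be caught doing so. The game itself does not depend on $k$.

**Clause Systems:** A *clause system* $\Psi$ consists of a finite alphabet $A$ of *letters*, a set $V\subseteq A^+$ of *variables*, a finite non-empty set $\Theta$ of *ports* with $0\notin\Theta$, and length-preserving maps
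$$g_\theta:V\to A^+\qquad(\theta\in\{0\}\cup\Theta).$$
It is given by one deterministic finite automaton over $A\times A$ that has, for each $\theta$, a set of accepting states recognising the graph of $g_\theta$.

For $m\geq1$, let $V_m=V\cap A^m$. The formula $\Psi_m$ is the conjunction, over $c\in A^m$, of those of the following clauses that are non-empty:
$$\bigvee\{v\mid g_0(v)=c\},\qquad\quad\bigvee\{\neg v\mid g_\theta(v)=c\text{ for some }\theta\in\Theta\}.$$
We call these the *positive* and *negative clauses named $c$*. Each variable lies in one positive clause, and its ports list its negative clauses. We identify an assignment with its set of true variables. For $m\le0$, the formula $\Psi_m$ is empty, and hence satisfiable.

**The Game:** The game $\mathcal G_\Psi$ is cost-free and has two agents. Throughout, $\{i,j\}=\{1,2\}$. Each agent has its own copy of the disjoint union
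$$A\cup\Theta\cup\{\vdash,\ \dashv,\ ?,\ \leftarrow,\ !\}$$
as its actions. We call $\dashv$ and $?$ *end markers*. The *proper* runs are the following, for $v\in V$ and $\theta\in\Theta$.

| Run | Agent 1 plays | Agent 2 plays | Literal of the run |
|---|---|---|---|
| $R(v,0)$ | $\vdash v\dashv^\omega$ | $\vdash g_0(v)\dashv^\omega$ | $v$ |
| $R(v,\theta)$ | $\vdash v\dashv\theta^\omega$ | $\vdash g_\theta(v)\ ?^\omega$ | $\neg v$ |

Each agent $j$ is expected to obey these rules.

| Rule | If $j$ plays | and $i$ plays | then in the next round $j$ plays |
|---|---|---|---|
| 1 | $\vdash$ or a letter | $\vdash$ or a letter | a letter or an end marker |
| 2 | a letter or an end marker | $\leftarrow$ | $\vdash$ or a letter |
| 3 | an end marker | $?$ | a port |
| 4 | an end marker $e$ | neither $\leftarrow$ nor $?$ | $e$ |
| 5 | a port $\theta$ | anything | $\theta$ |

A round is *forward* ($\mathsf f$) for $j$ if the premise of Rule 1 holds, and *backward* ($\mathsf b$) if that of Rule 2 holds. Agent $i$ *catches* $j$ on a run in any of three cases.

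* **Format.** The first action of $j$ is not $\vdash$, or $j$ breaks a rule.
* **Drift.** Every round is forward or backward for $j$, and exactly one of the patterns $\mathsf{ff}$ and $\mathsf{bb}$ occurs infinitely often.
* **Overtaking.** Both agents begin with the same sequence $\vdash w\,e$, where $w\in A^*$ and $e$ is an end marker, and the next two actions of $i$ are $\leftarrow$ and $!$.

The goal $\gamma_i$ says that the run is proper or $i$ catches $j$. The objective $\Upsilon_0$ says that the run is not proper.

To express this, let the arena run the automaton of $\Psi$ on the two opening words, together with a finite monitor for the conditions above. It maintains four kinds of proposition:

* $p$: the history contains an end marker and is a prefix of a proper run;
* $x_j$: agent $j$ has already been caught by format or overtaking;
* $f_j$: the last round was forward for $j$;
* $b_j$: the last round was backward for $j$.

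The arena can be built in polynomial time. On a run that is not proper, $p$ holds only finitely often. We can therefore take $\Upsilon_0=\neg\mathbf{FG}p$ and
$$\gamma_i=\mathbf{FG}p\ \vee\ \mathbf Fx_j\ \vee\ \Big(\mathbf{XG}(f_j\vee b_j)\wedge\big(\mathbf{GF}(f_j\wedge\mathbf Xf_j)\leftrightarrow\neg\mathbf{GF}(b_j\wedge\mathbf Xb_j)\big)\Big).$$
These formulae do not depend on $\Psi$.

**Tapes:** For a given strategy, write $\delta(q,a)$ for the state that follows $q$ when the opponent plays $a$. A *tape of length $m\ge0$* with *content* $(w,e,\theta)\in A^m\times\{\dashv,?\}\times\Theta$ is a strategy with exactly $m+3$ states $q_0,\dots,q_{m+1},z$. It starts in $q_0$, its states output $\vdash,w_1,\dots,w_m,e,\theta$ respectively, and
$$\begin{aligned}
\delta(q_t,a)&=q_{t+1}&&(0\le t\le m,\ a\in A\cup\{\vdash\}),\\
\delta(q_t,\leftarrow)&=q_{t-1}&&(1\le t\le m+1),\\
\delta(q_{m+1},?)&=z,\\
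\delta(q_{m+1},a)&=q_{m+1}&&(a\notin\{\leftarrow,?\}),\\
\delta(z,a)&=z&&(\text{all }a).
\end{aligned}$$
Its other transitions are arbitrary.

**Proposition 1.** *Let $k\ge1$ and $\sigma_j\in\Sigma_j^k$. No strategy in $\Sigma_i^k$ catches $\sigma_j$ if and only if $k\ge3$ and $\sigma_j$ is a tape of length $k-3$.*

*Proof.* We begin with an observation.

$(\ast)$ *If both agents begin with the same sequence $\vdash w\,e$, then each uses $|w|+2$ distinct states to do so.*

During these rounds a machine's input is determined by its own output. Its states $r_0,\dots,r_\ell$, where $\ell=|w|+1$, are thus successive iterates of one function. If $r_s=r_t$ with $s<t$, then $r_\ell=r_{\ell-(t-s)}$, and the end marker would have appeared earlier. This proves $(\ast)$.

Suppose that $\sigma_j$ is a tape of length $m=k-3$. It starts with $\vdash$ and obeys the rules. Forward and backward rounds change the index of its state by $+1$ and $-1$. If all rounds are of these kinds and exactly one of $\mathsf{ff},\mathsf{bb}$ occurs infinitely often, the index is unbounded, which is impossible. To overtake, agent $i$ needs $m+2$ states by $(\ast)$, and two more with outputs $\leftarrow$ and $!$. This makes $k+1$ states, so the tape cannot be caught.

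Conversely, suppose that no strategy in $\Sigma_i^k$ catches $\sigma_j$. For any map $\pi:Q_j\to Ac_i$, the *shadow* $(Q_j,next_j,\pi,q_j^0)$ belongs to $\Sigma_i^k$. It is always in the same state as $\sigma_j$, and plays $\pi(q)$ in state $q$. We say that it *copies* at $q$ if $\pi(q)=do_j(q)$.

*Step 1: the states.* Consider the shadow that copies everywhere. By the format condition, $j$ plays $\vdash$ and then letters until it plays an end marker. It must eventually play one, since $\mathsf f^\omega$ is a drift. So the play begins with $\vdash w\,e$. Put $m=|w|$. By $(\ast)$, the corresponding states $q_0,\dots,q_{m+1}$ are distinct.

If $m+4\le k$, agent $i$ overtakes by playing $\vdash w\,e\leftarrow\,!^\omega$ regardless of its input. Hence $k\le m+3$. The shadow that copies until $q_{m+1}$ and then plays $?$ shows that $z=\delta(q_{m+1},?)$ outputs a port. Thus $z$ is a further state, $k=m+3$, and
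$$Q_j=\{q_0,\dots,q_{m+1},z\}.$$

A shadow can reach any of these states without repeating a state, and then play any action. The rules therefore hold at every state against every action. Only $q_{m+1}$ outputs an end marker and only $z$ outputs a port, so Rules 3–5 give the last three equations for a tape.

*Step 2: backward moves.* By Rule 2, for $1\le t\le m+1$ we have $\delta(q_t,\leftarrow)=q_{\beta(t)}$ with $0\le\beta(t)\le m$.

If $\beta(t)\le t-2$, let the shadow copy below index $t$ and play $\leftarrow$ at $q_t$. The rounds form $\mathsf f^t(\mathsf b\,\mathsf f^{\,t-\beta(t)})^\omega$, a drift. Hence $\beta(t)\ge t-1$ for every $t$.

If now $\beta(t)\ge t$ for some $t$, then $\{t,\dots,m+1\}$ is closed under $\beta$. Copying below $t$ and playing $\leftarrow$ elsewhere gives the drift $\mathsf f^t\mathsf b^\omega$. So $\beta(t)=t-1$ for every $t$.

*Step 3: forward moves.* Let $0\le t\le m$ and $a\in A\cup\{\vdash\}$. By Rule 1, $\delta(q_t,a)=q_u$ with $1\le u\le m+1$. Let the shadow copy below $t$, play $a$ at $q_t$, and play $\leftarrow$ above $t$. If $u\le t$, the rounds form $\mathsf f^\omega$. If $u\ge t+2$, then by Step 2 they form $\mathsf f^t(\mathsf f\,\mathsf b^{u-t})^\omega$. Both are drifts, so $u=t+1$. ∎

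The next result lists the deviations available against a tape. Agent 1's port is invisible on the run $R(v,0)$, yet it determines where agent 2 can deviate.

**Proposition 2.** *Nobody is caught on a proper run. Moreover, let $m\ge1$, $k=m+3$, $v\in V_m$ and $c\in A^m$. The runs that an agent can obtain with at most $k$ states while satisfying its goal are exactly:*

1. *for agent 2 against a tape $(v,\dashv,\theta)$, the runs $R(v,0)$ and $R(v,\theta)$;*
2. *for agent 1 against a tape $(c,\dashv,\cdot)$, the runs $R(v',0)$ with $g_0(v')=c$;*
3. *for agent 1 against a tape $(c,?,\cdot)$, the runs $R(v',\theta')$ with $\theta'\in\Theta$ and $g_{\theta'}(v')=c$.*

*Proof.* A tape $(v,\dashv,\theta)$ for agent 1 generates $R(v,0)$ against $(g_0(v),\dashv,\cdot)$, and $R(v,\theta)$ against $(g_\theta(v),?,\cdot)$. So all the listed runs are obtainable. This also shows that every proper run is generated by two tapes of equal length, and Proposition 1 gives the first claim.

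A tape of length $m$ cannot be caught with $k$ states, so its opponent satisfies its goal only on proper runs. On a proper run, all rounds before the end markers are forward. The tape therefore recites its own word and end marker, followed by its own port if the opponent plays $?$. This leaves only the listed runs. ∎

**Example 1.** Allow all finite-state strategies in $\mathcal G_\Psi$, and impose the static scheme that charges both agents $1$ in states labelled $p$. Proper runs cost $1$ and other runs cost $0$. By Proposition 1, a strategy with $s$ states can be caught with $s+1$ states. Doing so satisfies the catcher's goal at no cost, so no equilibrium has a proper run. If both agents always play $\leftarrow$, each catches the other and pays nothing, which is an equilibrium. Thus, without a memory bound, this static scheme A-Nash implements $\Upsilon_0$ in every $\mathcal G_\Psi$.

## 4 Bounded Nash Implementation

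We now turn to the following decision problem.

> **Bounded A-Nash Implementation**
> *Given:* Game $\mathcal G$, LTL objective $\Upsilon$, integer $k\ge1$.
> *Question:* Is $k\in\mathrm{Spec}(\mathcal G,\Upsilon)$?

The upper bound is an algorithmic form of the argument behind [8, Proposition 2].

**Proposition 3.** *Let $P=k^{nk|\vec{Ac}|}\,|\vec{Ac}|^k$. The problem is decidable in nondeterministic time polynomial in $P$, $|\mathcal G|$ and $|\Upsilon|$. Every positive instance has a scheme with $P^{O(1)}$ states.*

*Proof.* Up to renaming states and adding unreachable ones, $\Sigma^k$ has at most $P$ profiles. Let $\mathcal R$ be the set of their runs. Each is a lasso of length at most $|\mathcal S|k^n$, on which LTL formulae can be evaluated in polynomial time.

The $k$-equilibria depend on a scheme only through the order of each agent's costs on $\mathcal R$. We may therefore guess ranks $r_i:\mathcal R\to\{1,\dots,P\}$, treat them as costs, and check all profiles and deviations.

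It remains to realise the ranks. The action sequence of a run in $\mathcal R$ has preperiod and period at most $k^n$. Two distinct such sequences differ within $\ell=k^n+k^{2n}$ rounds. A tree with at most $P\ell+1$ states thus identifies the run $\rho$. From then on, charge agent $i$ the amount $r_i(\rho)+\hat c-\mathcal C_i(s,\vec\alpha)$, where $\hat c$ is the largest cost in the game. This gives $\mathcal C_i^T(\rho)=r_i(\rho)+\hat c$. ∎

For the lower bounds, we show that taxing $\mathcal G_\Psi$ amounts to satisfying a formula.

**Theorem 1.** *For every clause system $\Psi$,*
$$\mathrm{Spec}(\mathcal G_\Psi,\Upsilon_0)=\{k\ge1\mid\Psi_{k-3}\text{ is satisfiable}\}.$$
*More precisely:*

1. *If $T$ $k$-implements $\Upsilon_0$ and $m=k-3\ge1$, then $\Psi_m$ is satisfied by*
$$U_T=\{v\in V_m\mid\mathcal C_2^T(R(v,0))>\mathcal C_2^T(R(v,\theta))\text{ for all }\theta\in\Theta\}.$$
2. *For each regular set $U\subseteq V$ there is a scheme $T_U$, with taxes in $\{0,1,2\}$, that $k$-implements $\Upsilon_0$ for every $k$ such that $U$ satisfies $\Psi_{k-3}$.*

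*Proof.* (1) Every profile in $\Sigma^k$ with a proper run admits a beneficial deviation. Both goals hold on a proper run, so the deviator must keep its goal and strictly lower its cost.

Consider the positive clause named $c$. Among its variables, choose $v$ minimising $\mathcal C_1^T(R(v,0))$. For each $\theta\in\Theta$, the tapes $(v,\dashv,\theta)$ and $(c,\dashv,\cdot)$ generate $R(v,0)$. By Proposition 2(2), agent 1 cannot gain. Hence agent 2 can, and Proposition 2(1) gives $\mathcal C_2^T(R(v,\theta))<\mathcal C_2^T(R(v,0))$. As $\theta$ was arbitrary, $v\in U_T$.

For the negative clause named $c$, choose $(v,\theta)\in V_m\times\Theta$ minimising $\mathcal C_1^T(R(v,\theta))$ subject to $g_\theta(v)=c$. At the tapes $(v,\dashv,\theta)$ and $(c,?,\cdot)$, agent 1 cannot gain, by Proposition 2(3). Hence $\mathcal C_2^T(R(v,0))<\mathcal C_2^T(R(v,\theta))$, and $v\notin U_T$.

(2) The scheme $T_U$ simulates the arena, tests whether agent 1's word lies in $U$, and records agent 2's end marker. Whenever $p$ holds, it thus knows whether the literal being played is true under $U$. It then charges $(1,2)$ for a true literal and $(2,1)$ for a false one. At all other times it charges nothing. Proper runs have these cost vectors, and all other runs are free.

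As in Example 1, the profile in which both agents always play $\leftarrow$ is a $k$-equilibrium. Now take a profile in $\Sigma^k$ with a proper run. If either strategy is not a tape of length $k-3$, the opponent can catch it, keeping its goal and reducing its cost to zero. Otherwise Proposition 2 applies, and there are two cases.

* The literal of the run is true. Agent 2 pays $2$, and can switch to the opposite literal and pay $1$.
* The literal is false. Agent 1 pays $2$, and can switch to a true literal of the same clause and pay $1$.

So no $k$-equilibrium has a proper run. Since finite sets are regular, (1) and (2) give the displayed equality. ∎

**Spectra:** Clause systems can describe long computations. Let $M$ be a nondeterministic one-tape Turing machine, started at the left end of a blank tape of $N$ cells whose two end cells are marked. It never leaves this tape, and halting configurations repeat forever. In our applications it accepts if it runs out of room. An *$N$-tableau* lists the first $N^2$ configurations of a computation, with cell $(x,y)$ describing position $x$ at time $y$. The following form of the Cook–Levin reduction [2] is proved in the Supplementary Material.

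**Proposition 4.** *Given $M$ and an integer $d\ge2$, one can construct, in time polynomial in $|M|$ and $d$, a clause system $\Psi$ with the following property. For every $m\ge1$, the satisfying assignments of $\Psi_m$ are exactly the $d^m$-tableaux of $M$ with no rejecting state. The variable $\langle x,y,a\rangle$, stating that cell $(x,y)$ holds $a$, spells $x$ in base $d$ and $y$ in base $d^2$ in parallel, least significant digits first, with $a$ repeated in every letter.*

**Theorem 2.** *Every spectrum belongs to $\mathrm{NTime}(2^{O(k\log k)})$. Conversely, for every set $L\in\mathrm{NTime}(2^{O(k)})$ of positive integers, there is a two-agent cost-free game $\mathcal G$ such that $\mathrm{Spec}(\mathcal G,\Upsilon_0)$ and $L$ differ in only finitely many elements.*

*Proof.* The first claim follows from Proposition 3. For the second, choose an integer $c\geq1$ and a nondeterministic one-tape machine that decides $k\in L$ on input $1^k$, halting within $2^{ck}$ steps on every branch for large $k$. Put $d=2^{c+1}$.

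Let $M$ count its $N=d^m$ cells by carrying a base-$d$ counter along the tape. This finds $m$ in $N\cdot m^{O(1)}$ steps. It then runs the machine for $L$ on $1^{m+3}$. For large $m$, the whole computation fits in an $N$-tableau, so $\Psi_m$ is satisfiable exactly when $m+3\in L$. Now apply Theorem 1. ∎

For instance, there is a game that can be implemented at a large bound $k$ exactly when $k$ is prime. If $M$ starts in its rejecting state, we obtain a game that cannot be implemented at any $k\ge4$, although Example 1 implements it against unrestricted finite-state agents.

**Theorem 3.** *Bounded A-Nash Implementation is:*

1. *2NExpTime-complete for $k$ in binary, even for one fixed two-agent cost-free game and one fixed objective;*
2. *NExpTime-complete for $k$ in unary, even for two-agent cost-free games with fixed goals and a fixed objective.*

*Proof.* Membership follows from Proposition 3.

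(1) By padding, there is a 2NExpTime-complete language $K\subseteq\{0,1\}^*$ recognisable in nondeterministic time $2^{2^{|x|}}$. Let $L$ consist of the integers with binary expansion $1x$ for $x\in K$. The integer $k$ written $1x$ is at least $2^{|x|}$, so $L\in\mathrm{NTime}(2^{O(k)})$. Take the game that Theorem 2 provides for $L$. The map $x\mapsto1x$, corrected on finitely many inputs, reduces $K$ to its spectrum.

(2) Take a NExpTime-complete language decided by a nondeterministic one-tape machine in time $O(2^{|x|})$. Given $x$, let $M_x$ write $x$ and run this machine. The computation fits in a $2^m$-tableau for a suitable $m=O(|x|)$. Apply Proposition 4 with $d=2$, and output $(\mathcal G_\Psi,\Upsilon_0,m+3)$. ∎

When strategies read the arena state, the arena can supply the tape positions. This yields the next result, also proved in the Supplementary Material.

**Proposition 5.** *If all strategies and deviations are memoryless, A-Nash implementation by dynamic schemes is NExpTime-complete, even for two-agent cost-free games.*

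**The Principal's Memory:** By [8, Proposition 1], a scheme with a single state does not always suffice. Against bounded agents, the upper bound $2^{O(k\log k)}$ from Proposition 3 is close to necessary.

**Theorem 4.** *There is a two-agent cost-free game in which $\Upsilon_0$ can be $k$-implemented for every $k$, but only by schemes with $2^{\Omega(k)}$ states. In this game no finite-state scheme works for infinitely many $k$, while one scheme with infinitely many states works for all $k$.*

*Proof.* Let $d=2$, $N=2^m$, $h=\lfloor m/2\rfloor$ and $B=2^h$. Let $M$ be a deterministic machine that never rejects and works as follows. It finds $m$, writes $1$ in each inner cell whose position is divisible by $B+1$ and $0$ in the other inner cells, returns to the left end, and accepts. By carrying counters along the tape, it does so in $N\cdot m^{O(1)}$ steps. Each $\Psi_m$ has exactly one satisfying assignment $U_m$, so every $k$ lies in the spectrum.

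Let $m$ be large, and suppose that $T$ implements $\Upsilon_0$ at $k=m+3$. Then $U_T=U_m$ by Theorem 1. For $1\le r,s\le B-2$, put
$$v_{r,s}=\langle r+sB,\ N^2-1,\ 1\rangle .$$
The first $h$ letters of this word depend only on $r$, and the others only on $s$. Since $r+sB\equiv r-s\pmod{B+1}$, we have $v_{r,s}\in U_T$ exactly when $r=s$.

Define the *signature* of $r$ to list, for each $\theta\in\{0\}\cup\Theta$, the states of $T$ and of the arena after $h+1$ rounds of $R(v_{r,r},\theta)$. Suppose that $r\ne s$ have the same signature.

For each $\theta$, follow $R(v_{r,r},\theta)$ for $h+1$ rounds and $R(v_{s,s},\theta)$ thereafter. The arena state includes the state of the automaton of $\Psi$, so the two spliced words lie in the graph of $g_\theta$. The spliced run is therefore $R(v_{r,s},\theta)$. After the splice it is taxed exactly as $R(v_{s,s},\theta)$ is, so the two runs have equal limit-average costs. As this holds for every $\theta$, and $v_{s,s}\in U_T$, we obtain $v_{r,s}\in U_T$. This is a contradiction.

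All signatures are thus distinct, which gives
$$(|Q_T|\,|\mathcal S|)^{|\Theta|+1}\ge B-2 .$$
The game is fixed, so $|Q_T|=2^{\Omega(k)}$.

Finally, Theorem 1(2) uses regularity only to make $T_U$ finite. If the scheme may store agent 1's whole word, we can take $U=\bigcup_mU_m$. ∎

**Unknown Bounds:** A principal may know that the agents have a common memory bound without knowing its value. The resulting questions are undecidable.

**Theorem 5.** *Consider two-agent cost-free games with the fixed goals and objective of Section 3.*

1. *Deciding whether the spectrum contains every $k\geq1$ is $\Pi^0_1$-complete. Deciding whether it is cofinite is $\Sigma^0_2$-complete, and whether it is infinite is $\Pi^0_2$-complete.*
2. *It is undecidable whether a single dynamic scheme $k$-implements $\Upsilon_0$ for all $k$. This remains so under the promise that, if there is no such scheme, the spectrum is finite.*

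*Proof.* We use three classical facts [16]. Non-halting is $\Pi^0_1$-complete. Finiteness of a recursively enumerable set is $\Sigma^0_2$-complete. No decidable set separates the deterministic machines that accept the empty input from those that reject it. Throughout, $d=2$.

(1) The upper bounds hold because membership in the spectrum is decidable. For the first lower bound, let $M$ simulate a given deterministic machine $D$ and reject if $D$ halts. All the formulae $\Psi_m$ are satisfiable exactly when $D$ does not halt.

For the others, take an enumerator of a set $W$, and let $L$ be the set of steps $k$ at which it prints a new element. Both $L$ and its complement are decidable in time polynomial in $k$. The construction in Theorem 2 therefore applies with $d=2$, and is computable from the enumerator. The spectrum built from $L$ is infinite exactly when $W$ is infinite. The spectrum built from its complement is cofinite exactly when $W$ is finite.

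(2) Let $M$ simulate $D$ from the left end of the tape and return its answer, accepting if it runs out of room. If $D$ rejects, then $\Psi_m$ is unsatisfiable for all large $m$, and the spectrum is finite.

Suppose that $D$ accepts. Then $M$ never rejects, so each $\Psi_m$ has a unique satisfying assignment $U_m$. Let $s$ be the running time of $M$ on all sufficiently long tapes. For large $m$, the content of cell $(x,y)$ depends only on $\min(x,s+1)$, on $\min(y,s)$, and on whether $x=N-1$. A finite automaton can read these data from the digits of $x$ and $y$. Hence $U=\bigcup_mU_m$ is regular, and by Theorem 1(2) the single scheme $T_U$ works for all $k$.

To handle the promise as well, suppose that an algorithm answers correctly on all promised instances. By the recursion theorem [16], there is a machine $D$ that runs this algorithm on the game built from $D$, rejects if the answer is yes, and accepts if it is no. If $D$ halts, the answer is wrong. If $D$ does not halt, the algorithm gives no answer on that game. So no algorithm that always halts separates the two cases, which is the sense in which the promise problem is undecidable. ∎

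## 5 Related Work and Conclusions

The model and the upper-bound argument come from [8]. That work extends taxation in Boolean games [17] and the analysis of eliminable equilibria through deviation cycles [6]. Deviation graphs also appear in principal-agent Boolean games [9], where some actions are hidden from the principal. In our games the principal sees every action, and only behaviour off the path of play is hidden. Equilibrium design for mean-payoff games has been studied with static rewards [5] and with reward machines [11]. We know of no earlier lower bound for A-Nash implementation by dynamic taxes against memoryless or $k$-state agents.

Bounded memory has also been studied without taxes. Bouyer, Markey and Vester [1] prove that the existence of bounded-memory symmetric equilibria in game networks with LTL goals is ExpSpace-complete. Feinstein and Kupferman [3] examine how the memory of the environment players affects rational synthesis. Theorem 3(1) differs from such results in that the memory bound is the entire input.

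Our construction uses several older ideas. Forcing an automaton to fill its memory with a prescribed recital is due to Neyman [12], and was developed by Papadimitriou and Yannakakis [14]. There the recital is part of an equilibrium tailored to the bound, whereas Proposition 1 makes one game enforce it at every bound. Having one agent name a clause and the other a variable is familiar from multi-prover proof systems [4]. Succinct encodings of computations go back to [13], and the form of Theorem 2 is modelled on the theorem of Jones and Selman on first-order spectra [10]. The tableau encoding follows standard presentations such as [15].

In summary, bounding memory makes A-Nash implementation decidable by exhaustive search, and that search is nearly optimal even for two agents. Two questions remain. One is whether the factor $\log k$ can be removed from the upper bounds on time and on the size of schemes. The other is the complexity when equilibrium strategies are bounded but deviations are not. Our overtaking test needs the bound on both.

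## Supplementary Material

**Proof of Proposition 4.** Let $N=d^m$. A tableau cell holds a tape symbol. If the head is there, it also holds the state and the transition to be taken next. Let $\Delta$ be the set of these cell contents.

A *pattern* is a non-empty set of at most four pairs $(o,a)$, with offset $o\in\{-1,0,1\}\times\{-1,0\}$ and $a\in\Delta$. It *occurs* at $(x,y)$ if cell $(x,y)+o$ holds $a$ for each of its pairs. An assignment describes a non-rejecting tableau exactly when every cell holds some symbol and none of the following patterns occurs:

* two different symbols in one cell;
* a symbol containing the rejecting state;
* a symbol in row $0$ that disagrees with the initial configuration;
* a symbol in a later row, together with symbols in the at most three neighbouring cells of the preceding row from which it cannot result.

Recording the transition in the head cell ensures that neighbouring cells follow the same nondeterministic choice. Whether a pattern is forbidden at $(x,y)$ depends only on the pattern and on whether $x=0$, $x=N-1$ and $y=0$.

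Extend the notation $\langle x,y,\tau\rangle$ to tags $\tau$ that are symbols of $\Delta$, patterns, or $*$. Let $V$ consist of the names with tags in $\Delta$. Put
$$g_0\langle x,y,a\rangle=\langle x,y,*\rangle,$$
so that the positive clauses say that each cell holds a symbol.

A port is a pair $(Z,o)$ of a pattern and an offset. If $(o,a)\in Z$ and $(x',y')=(x,y)-o$ is a cell at which $Z$ is forbidden, put
$$g_{(Z,o)}\langle x,y,a\rangle=\langle x',y',Z\rangle.$$
Otherwise let the value be $\langle x,y,Z_a\rangle$, where $Z_a$ is a fixed pattern consisting of $a$ and one other symbol, both at offset $(0,0)$. The negative clauses are then exactly those that exclude the forbidden occurrences.

An automaton reading two names in parallel can store their tags. For each coordinate, it can also determine whether the two values differ by $-1$, $0$ or $1$, and whether the first equals one of the two smallest or two largest values. These tests use a constant number of states each, and are combined by the product construction [7]. Their outcomes determine membership in the graph of every $g_\theta$. There are polynomially many tags, letters and ports, so the construction takes polynomial time. ∎

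**Proof of Proposition 5.** There are $|\vec{Ac}|^{|\mathcal S|}$ memoryless profiles, and each generates a lasso of length at most $|\mathcal S|$. The proof of Proposition 3 therefore gives membership in NExpTime.

For hardness, take $\Psi$ and $m$ from the proof of Theorem 3(2), and keep the actions of $\mathcal G_\Psi$. The new arena has *hubs* $h_1,\dots,h_{m+2}$ and starts at $h_1$. For each hub and pair of actions, it has an *echo state* labelled with that pair. The legal actions are as follows.

| State | Agent 1 | Agent 2 |
|---|---|---|
| $h_1,\dots,h_m$ | a letter | a letter |
| $h_{m+1}$ | $\dashv$ | an end marker |
| $h_{m+2}$ | a port | $\dashv$ |
| an echo state | $\dashv$ | $\dashv$ |

Legal play moves from a hub to the corresponding echo state and then to the next hub. The exceptions are the echo states of $h_{m+2}$, and the echo state of $h_{m+1}$ for $(\dashv,\dashv)$, which loop. Illegal play leads to a sink labelled with the agents who offended in that round. These agents count as caught.

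Let $R(v,\theta)$ now be the legal run in which the agents spell $v$ and $g_\theta(v)$ at the first $m$ hubs. Agent 2 then plays $\dashv$ if $\theta=0$. Otherwise it plays $?$, and agent 1 answers $\theta$. These are the proper runs, and the goals and objective have the same meaning as before. The tests on tags and digits in the preceding proof have Boolean formulae of size polynomial in $m$ and $|A|$. Using $\mathbf X$ to refer to the echo states, we obtain LTL goals and an objective of polynomial size.

Call a memoryless strategy a tape if no memoryless opponent catches it. A tape plays legally at every non-sink state to which the opponent can steer the play, because a shortest path to that state can be followed memorylessly. Its actions at the hubs fix its word and end marker and, for agent 1, its port. Every legal choice of these data is realised by a tape. Proposition 2 therefore holds for these tapes and memoryless deviations.

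There are finitely many proper runs, so a dynamic scheme can give them the costs used in Theorem 1(2) and make every other run free. Under this scheme, a profile in which both agents play $\leftarrow$ at $h_1$ is an equilibrium. These are all the facts used in the proof of Theorem 1. Hence the objective can be implemented exactly when $\Psi_m$ is satisfiable. ∎
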